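# Exact rates in the fiducial Bernstein–von Mises theorem for free-knot splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the exact order of the error in the fiducial Bernstein–von Mises theorem for free-knot splines of any degree $p\ge1$ with normal errors. The number of knots $\kappa$ is known and may grow with $n$, and the parameter space is unrestricted. We assume a design density bounded above and below, and roughly evenly spaced true knots, each with signal-to-noise ratio of order $\lambda$, where $\log n\ll\lambda\lesssim\sqrt{n/\kappa}$. Let $\rho=\sqrt{\kappa/\lambda}$ for $p=1$ and $\rho=\sqrt\kappa/\lambda$ for $p\ge2$. If $\rho\to0$, the expected total variation error for the knots has exact order $\rho$. If the height of the true spline is comparable to the effect of one knot, then the joint distribution in B-spline coordinates approaches its score-centered normal approximation if and only if $\rho\to0$. For a fixed spline the exact rate is $n^{-1/4}$ in degree one and $n^{-1/2}$ in every higher degree.

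**AMS 2000 subject classifications:** Primary 62F12, 62E20; secondary 62G08.

**Keywords and phrases:** free-knot splines, generalized fiducial inference, Bernstein–von Mises theorem, growing dimension.

## 1. Introduction

A spline with a few well placed knots is a flexible regression function, and its knots can be read as thresholds at which the response changes form. Inference about these thresholds is usually justified by a normal approximation. It is therefore useful to know how accurate that approximation is, and how many knots it can tolerate.

Sonderegger and Hannig [12] derived the fiducial distribution for this problem and proved its asymptotic normality for degree $p\ge4$. They conjectured the same for degree one. Borgert and Hannig [3] proved a fiducial Bernstein–von Mises theorem under local asymptotic normality and applied it to every $p\ge1$. Their parameter space keeps the knots a fixed distance apart and their coefficients away from zero. Both results concern a fixed spline, and neither gives a rate.

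On the Bayesian side, Launay, Philippe and Lamarche [11] study the posterior in piecewise linear regression with one break. Quantitative normal approximations for smooth likelihoods are given by Dehaene [5], Kasprzak, Giordano and Broderick [8], and Katsevich [9], who reaches dimension $o(\sqrt n)$. These bounds do not apply directly here. A low degree spline has too few derivatives in its knots, and the prior is replaced by a data-dependent sum of determinants of growing size.

We determine the exact order of the error for every degree. We assume a design density bounded above and below, and true knots that are roughly evenly spaced, of comparable strength, and not too weak (Section 3.2). The knots may become more numerous and weaker as $n$ grows. The fiducial distribution itself is allowed to merge knots and to make their coefficients vanish. Three consequences are the following.

* For a fixed spline, the theorem of [12] holds for all $p\ge1$. Its exact rate is $n^{-1/4}$ for $p=1$ and $n^{-1/2}$ for $p\ge2$.
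* For a fixed spline of degree one, no normal distribution improves on $n^{-1/4}$, even for the knots alone and even if its mean and covariance are chosen from the data.
* Consider bounded splines in which each knot has an effect of constant size. The joint, score-centered theorem in B-spline coordinates holds exactly when $\kappa=o(n^{1/3})$ for $p=1$, and exactly when $\kappa=o(n^{1/2})$ for $p\ge2$.

Degree one differs for the same reason that the Bahadur–Kiefer remainder of a sample quantile is large [10]. Moving a knot by $n^{-1/2}$ carries it across about $\sqrt n$ design points. Each adds to the log-likelihood a nonquadratic term of size $n^{-1/2}$ and random sign.

Section 2 states two general bounds. Section 3 derives the fiducial density and gives the main theorems, and Section 4 contains concluding remarks. The proofs are in the appendices.

### 1.1. Background on fiducial inference

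Generalized fiducial inference starts from an equation $Y=\mathbf G(U,\xi)$ in which $U$ has a known distribution. Inverting this equation leads to the density [6, 7]

$$r(\xi\mid y)\propto f(y\mid\xi)\,J(y,\xi),\qquad J(y,\xi)=D\Big(\nabla_\xi\mathbf G(U,\xi)\big|_{U=\mathbf G^{-1}(y,\xi)}\Big).\tag{1}$$

For an $n\times\ell$ matrix $M$, the two usual choices of $D$ are

$$D_1(M)=\sum_{|\mathbf i|=\ell}|\det M_{\mathbf i}|,\qquad D_2(M)=\Big(\sum_{|\mathbf i|=\ell}(\det M_{\mathbf i})^2\Big)^{1/2}=\det(M^TM)^{1/2},$$

where $M_{\mathbf i}$ consists of the rows in $\mathbf i$. Up to a constant, $D_1$ is the average over subsets of the data used in [12]. The choice $D_2$ corresponds to the Euclidean norm in [3, 7]. All our theorems hold for both. Since $D(MT)=|\det T|D(M)$ for square $T$, the distribution (1) is invariant under smooth reparametrization.

## 2. Two bounds for multivariate fiducial distributions

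Write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}$ for Euclidean distance, and put $\|v\|_{1,\Omega}=\sum_{i\in\Omega}|v_i|$. Our first bound controls the effect of a local change on the Jacobian. The constants in parts (b) and (c) do not depend on the size of the matrix.

**Proposition 1.** *Let $M,M'$ be $n\times\ell$ matrices, $v\in\mathbb R^n$, and $\Omega$ a set of rows.*

*(a) $D_1(M,v)\le D_1(M)\|v\|_1$ and $D_2(M,v)=D_2(M)\operatorname{dist}(v,\operatorname{span}M)$. For both choices of $D$,*
$$D(M,v)\le\sqrt n\,D(M)\operatorname{dist}(v,\operatorname{span}M).$$

*(b) If $(M,v)_\Omega$ has rank at most $r_0$, then $r_0D_1(M,v)\ge D_1(M)\min_w\|v-Mw\|_{1,\Omega}$.*

*(c) If $M_\Omega$ has rank at most $r_0$ and $\|(M'-M)w\|_1\le\delta\|Mw\|_{1,\Omega}$ for all $w$, then $D_1(M')\le(1+r_0\delta)^{r_0}D_1(M)$.*

Our second bound gives a normal approximation from one derivative of the log-density. The logarithmic Sobolev inequality was used for normal approximation in [5, 8]. Absorbing the gradient term into the entropy follows an idea of Bobkov and Götze [1].

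**Proposition 2.** *For each $L\ge1$ there are $\eta_0,C>0$ with the following property. Let $\nu\in\{1,2\}$, $0<\eta\le\eta_0$, $\lambda\ge1$, $A\ge d$ and $\mathcal B=[-\eta\lambda,\eta\lambda]^d$. Let $\Phi=N(z,\Sigma)$, where $z\in\mathcal B$ and $0<\Sigma\le LI$. Suppose $f$ is Lipschitz on $\mathcal B$ and*
$$\|\nabla f(u)\|^2\le L\lambda^{-\nu}\Big(A+\sum_j|u_j-z_j|^{2+\nu}\Big)\quad\text{a.e.}\tag{2}$$
*Then the probability measure $dP\propto e^f1_{\mathcal B}\,d\Phi$ satisfies*
$$\mathrm{KL}(P\|\Phi)\le C\lambda^{-\nu}A-2\log\Phi(\mathcal B).$$

Both propositions are proved in Appendix A.

## 3. Fiducial free-knot splines

### 3.1. Deriving the fiducial density

Fix $p\ge1$. We observe $y_i=g(x_i)+\sigma\epsilon_i$, $i\le n$, where the $\epsilon_i$ are independent standard normal variables and

$$g(x)=\sum_{j=0}^p\alpha_jx^j+\sum_{k=1}^\kappa\beta_k(x-t_k)_+^p,\qquad x\in[0,1].$$

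The parameter space consists of all real $\alpha_j,\beta_k$, all $0<t_1<\dots<t_\kappa<1$, and all $\sigma^2>0$. We take $(x)_+^0=1\{x>0\}$.

Equivalently, $g=\sum_{j=1}^qb_jB_j(\cdot\,;t)$, where $q=p+\kappa+1$ and the $B_j$ are the B-splines with $(p+1)$-fold boundary knots, normalized to sum to one. Let $\theta=(b,t)$, which has dimension $d=q+\kappa$, and let $\xi=(\theta,\sigma^2)$. In norms and inner products, a function stands for its vector of values at the design points. Let $G_\theta$ be the $n\times d$ derivative of $g_\theta$.

The matrix in (1) is $\big(G_\theta,(y-g_\theta)/(2\sigma^2)\big)$. Because $g_\theta\in\operatorname{span}G_\theta$, we have $J\propto\sigma^{-2}D(G_\theta,y)$. With $S(\theta)=\|y-g_\theta\|^2$, the fiducial distribution $R_n$ is therefore given by

$$r(\theta\mid y)\propto S(\theta)^{-n/2}D(G_\theta,y),\qquad \sigma^2\mid\theta,y\sim S(\theta)/\chi^2_n.\tag{3}$$

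### 3.2. Accuracy of the normal approximation

The number $\kappa$ and the true parameter $\xi_0$ may depend on $n$. Write $g_0$ for the true spline. We assume the following for a fixed $K\ge1$.

**(A1)** The $x_i$ are i.i.d., independent of the errors, with a density between $1/K$ and $K$ on $[0,1]$.

**(A2)** The gaps between consecutive points of $0,t^0_1,\dots,t^0_\kappa,1$ lie between $1/(K\kappa)$ and $K/\kappa$.

**(A3)** For some $a=a_n\in(0,K]$ and all $k$, we have $a\kappa^p/K\le|\beta^0_k|/\sigma_0\le Ka\kappa^p$.

**(A4)** The number $\lambda=a\sqrt{n/\kappa}$ satisfies $\lambda/\log n\to\infty$.

Thus $a\sigma_0$ is the effect of a knot over one gap, and $\lambda$ is its signal-to-noise ratio. For the joint distribution we also assume:

**(B)** $\sup_{[0,1]}|g_0|\le Ka\sigma_0$.

Put $\nu=\min(p,2)$ and

$$\rho=\sqrt{\kappa/\lambda^{\nu}}.$$

Let $\mathcal I_n$ be the Fisher information of the sample at $\xi_0$, given the design, and let $\dot\ell_n$ be the score. As in [3], the usual normal approximation is

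$$\Phi_n=N(\tilde\xi,\mathcal I_n^{-1}),\qquad\tilde\xi=\xi_0+\mathcal I_n^{-1}\dot\ell_n(\xi_0).$$

Let $\hat\xi$ be a maximum likelihood estimator. On the event that one of these objects is undefined, it may be chosen arbitrarily. The proofs show that this event has probability $O(1/n)$ wherever the object is used.

**Theorem 1.** *Under (A1)–(A4) and (B),*
$$E\|R_n-\Phi_n\|_{TV}\asymp\min(1,\rho).$$
*In particular, $\|R_n-\Phi_n\|_{TV}\to0$ in probability if and only if $\rho\to0$. In that case also $E\|R_n-N(\hat\xi,\mathcal I_n^{-1})\|_{TV}=O(\rho)$.*

The knots are usually the main target, and for them (B) is unnecessary. The next theorem also shows that the rate is not caused by the choice of basis or center. Let $R_n^t$ be the marginal fiducial distribution of $t$, and let $\Sigma_n$ be the knot block of $\mathcal I_n^{-1}$.

**Theorem 2.** *Assume (A1)–(A4) and $\rho\to0$.*

*(a) $E\|R^t_n-N(\hat t,\Sigma_n)\|_{TV}=O(\rho)$, and the same holds with $\tilde t$ in place of $\hat t$.*

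*(b) Let $Q_n$ be any data-dependent normal distribution on $\mathbb R^\kappa$. If $p\ge2$, suppose that its covariance depends on the data only through the design. Then there is $c>0$ such that, for all large $n$,*
$$P\big(\|R_n^t-Q_n\|_{TV}\ge c\rho\big)\ge c.$$

For a fixed spline we obtain the sharp form of Theorem 2 of [12], in its original coordinates.

**Corollary 3.** *Assume (A1) with a fixed design density. Fix $\sigma_0$ and a spline of degree $p\ge1$ with distinct interior knots and all $\beta_k^0\ne0$. In the coordinates $\xi=(\alpha,\beta,t,\sigma^2)$, let $I(\xi_0)$ be the information in one observation. Then*
$$\big\|R_n-N\big(\hat\xi,(nI(\xi_0))^{-1}\big)\big\|_{TV}=\begin{cases}O_P(n^{-1/4}),&p=1,\\ O_P(n^{-1/2}),&p\ge2.\end{cases}$$
*In neither case can $O_P$ be replaced by $o_P$.*

These three results are proved in Appendix B.

### 3.3. Examples

The table gives the meaning of $\rho\to0$ in two regimes.

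| Regime | $p=1$ | $p\ge2$ |
|---|---|---|
| $a\asymp1$ | $\kappa=o(n^{1/3})$ | $\kappa=o(n^{1/2})$ |
| $\lvert\beta_k^0\rvert\asymp\sigma_0$ | $\kappa=o(n^{1/5})$ | $\kappa=o(n^{1/(2p+2)})$ |

The first regime includes equally spaced knots with B-spline coefficients alternating between $\pm\sigma_0$. Condition (B) holds for these splines, so within the range (A4) the growth condition is necessary and sufficient in Theorem 1. The second regime is covered by Theorem 2.

Theorem 2 also justifies fiducial intervals. For any nonrandom $v\ne0$, the probability that $N(\tilde t,\Sigma_n)$ assigns to $\{t:v^Tt\le v^Tt^0\}$ is uniformly distributed, given any design with nonsingular information. Under the conditions of Theorem 2, equal-tailed fiducial intervals for a knot or a contrast of knots therefore have asymptotically nominal coverage.

## 4. Conclusions

Under (A1)–(A4), the accuracy of the normal approximation for the knots is governed by $\kappa/\lambda$ in degree one and by $\kappa/\lambda^2$ in higher degrees. Quadratic splines already attain the rate of smoother ones. Linear splines do not, and no choice of mean and covariance repairs this.

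Several questions remain. We prove necessity of $\rho\to0$ for the joint, score-centered statement, whereas the lower bounds for the knots alone assume $\rho\to0$. For $p\ge2$ we do not exclude an improvement from a covariance that depends on the responses. Our lower bounds concern total variation, and coverage errors may be smaller. Finally, the number of knots is assumed known.

## Appendix A: Proofs of the general bounds

### A.1. Proof of Proposition 1

(a) For $D_1$, expand each minor along its last column. For $D_2$, use the Gram determinant. Subtracting a combination of the columns of $M$ from $v$ changes no minor, which gives the last assertion.

(b) By duality, there is a vector $\phi$ supported on $\Omega$ with $\|\phi\|_\infty\le1$, $\phi^TM=0$, and $\phi^Tv$ equal to the stated minimum. For a set $\mathbf i$ of $\ell$ rows, append the row $\phi^T(M,v)=(0,\phi^Tv)$ to $(M,v)_{\mathbf i}$. Linearity of the determinant in this row gives
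$$\phi^Tv\,|\det M_{\mathbf i}|\le\sum_{i\in\Omega\setminus\mathbf i}|\det(M,v)_{\mathbf i\cup\{i\}}|.$$
Sum over $\mathbf i$. A nonzero minor uses at most $r_0$ rows of $\Omega$, so it is counted at most $r_0$ times.

(c) We may multiply $M$ and $M'$ on the right by the same invertible matrix. By Auerbach's lemma, we can then arrange that all columns of $M$ vanish on $\Omega$ except at most $r_0$. Each exceptional column has $\|\cdot\|_{1,\Omega}$-norm one, and distance one from the span of the others in that norm.

By hypothesis, $M'$ differs from $M$ only in the exceptional columns, and in each by at most $\delta$ in $\ell^1$. Expand the minors of $M'$ multilinearly. Consider a term in which $j$ columns are replaced by their perturbations. Removing these by (a) and restoring the original columns by (b) bounds its $D_1$ by $(r_0\delta)^jD_1(M)$. Summing the terms proves the claim. ∎

### A.2. Proof of Proposition 2

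Let $\Phi_{\mathcal B}$ be $\Phi$ conditioned on $\mathcal B$. It has convex support and a potential with Hessian at least $I/L$. The logarithmic Sobolev inequality for such measures [2] gives $\mathrm{KL}(P\|\Phi_{\mathcal B})\le\frac L2E_P\|\nabla f\|^2$.

Put $\psi(s)=L^2s^2\min(|s|/\lambda,2\eta)^\nu$ and $\Psi(u)=\sum_j\psi(u_j-z_j)$. By (2),
$$\mathrm{KL}(P\|\Phi)\le\tfrac12L^2\lambda^{-\nu}A+\tfrac12E_P\Psi-\log\Phi(\mathcal B).$$
The left side is finite, and the entropy inequality gives $E_P\Psi\le\mathrm{KL}(P\|\Phi)+\log E_\Phi e^\Psi$. It remains to show that $\log E_\Phi e^\Psi\le Cd\lambda^{-\nu}$.

The function $\bar\psi(s)=\int_0^{2|s|}\psi(v)v^{-1}dv$ is convex, and $\psi(s)\le\bar\psi(s)\le\psi(2s)$. Add an independent $N(0,LI-\Sigma)$ vector to $u-z$ and apply Jensen's inequality. With $Z$ standard normal, this gives
$$E_\Phi e^\Psi\le\big(Ee^{\psi(2\sqrt LZ)}\big)^d\le(1+C\lambda^{-\nu})^d.$$
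The last step uses $e^x\le1+xe^x$, with $\eta_0$ so small that $\psi(2\sqrt LZ)\le Z^2/4$. ∎

## Appendix B: Proofs for free-knot splines

### B.1. Notation and local structure

Rescale so that $\sigma_0=1$, and put $N=n/\kappa$. Then
$$\lambda=a\sqrt N\le K\sqrt N,\qquad N/\lambda\gg\log n,\qquad 1/n=O(\rho^2).$$
Constants $c,C$ depend only on $p$ and $K$. We fix a sufficiently small $\eta>0$ after these constants, and then take $n$ large. "Polynomial" means a polynomial in $x$ of degree at most $p$, unless stated otherwise.

By Bernstein's inequality and a union bound over a grid, with probability $1-O(1/n)$ every interval $I\subset[0,1]$ satisfies
$$cn|I|-C\log n\le\#\{i:x_i\in I\}\le C(n|I|+\log n).\tag{4}$$
We condition on such a design, with no design point at a true knot. All bounds are uniform over these designs.

Cut $[0,1]$ at the midpoints between true knots, obtaining *cells* $I_1,\dots,I_\kappa$. The *core* of $I_k$ is $\{|x-t_k^0|\le1/(4K\kappa)\}$. The two remaining intervals are its *flanks*. A subscript $k$ on a norm or inner product restricts it to the design points in $I_k$.

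Let $f=\sum_jf_j(x-t^0_k)^j$ be a polynomial, and let $I\subset I_k$ be an interval of length at least $1/(4K\kappa)$. Markov's polynomial inequality, (4), and equivalence of norms give
$$\sup_{I_k}|f|\asymp\max_j|f_j|\kappa^{-j}\asymp N^{-1}\|f\|_{1,I}\asymp N^{-1/2}\|f\|_{2,I}.\tag{5}$$
Consequently, if $f$ has two polynomial pieces on $I_k$ with the break in the core, then
$$\sup_{I_k}|f|\asymp N^{-1}\|f\|_{1,k}\asymp N^{-1/2}\|f\|_k.\tag{6}$$
We also use the stability of B-splines [4, Ch. XI]: for arbitrary knots,
$$|b_j|\le C\sup_{\operatorname{supp}B_j}\Big|\sum_ib_iB_i\Big|.\tag{7}$$

Introduce the coordinates
$$u_j=\sqrt N\,(b_j-b_j^*(t))\quad(j\le q),\qquad u_{q+k}=\kappa\lambda(t_k-t_k^0).$$
For Theorem 1 take $b^*(t)=b^0$, so that $u$ is affine in $\theta$. For Theorem 2, let $P_{(j)}$ be the polynomial piece of $g_0$ on the first knot interval in the support of $B_j(\cdot\,;t^0)$. Take $b_j^*(t)$ to be the $j$th B-spline coefficient of $P_{(j)}$ for the knots $t$. In both cases $u=0$ is the true parameter. The choice does not affect $R_n^t$, $\hat t$, $\tilde t$ or $\Sigma_n$.

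Write $g_u,G_u,S(u)$ in these coordinates, and put
$$G=G_0,\qquad z=(G^TG)^{-1}G^T\epsilon,\qquad\Phi=N(z,(G^TG)^{-1}),\qquad\mathcal B=[-\eta\lambda,\eta\lambda]^d.$$
The score-centered approximation for $(u,\sigma^2)$ is $\Phi\otimes N(\|\epsilon\|^2/n,2/n)$.

Assign $u_{q+k}$ to cell $k$, and assign $u_j$, $j\le q$, to a cell meeting the support of $B_j(\cdot\,;t^0)$. Cells and coordinates are *near* each other if their cell indices differ by at most a constant depending on $p$. This constant may be enlarged finitely many times. Let $m_k(u)=\max_{j\text{ near }k}|u_j|$.

**Lemma 1.** *Let $u,u'\in\mathcal B$.*

*(a) On $I_k$, the derivative $\partial_jg_u$ vanishes unless $j$ is near $k$, and $|\partial_jg_u|\le CN^{-1/2}$. Also $|\beta_k/\beta_k^0-1|\le Cm_k(u)/\lambda\le1/2$.*

*(b) On $I_k$, the difference $\partial_jg_u-\partial_jg_{u'}$ is a sum of two terms. The first has at most three polynomial pieces and is bounded by $CN^{-1/2}m_k(u-u')/\lambda$. The second occurs only for $p=1$. It is a constant of size at most $CN^{-1/2}$ times the indicator of the interval between $t_k$ and $t_k'$.*

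*(c) For every $v\in\mathbb R^d$, $|v_j|\le CN^{-1/2}\sum_{k\text{ near }j}\|G_uv\|_{1,k}$. Moreover $cI\le G_u^TG_u\le CI$.*

*Proof.* Put $\zeta=\kappa(x-t_k^0)$ and $w=u/\lambda$. We claim that on $I_k$
$$g_u(x)=P_k(x)+a\big[\pi_k(\zeta;w)+\gamma_k(w)(\zeta-w_{q+k})_+^p\big].\tag{8}$$
Here $P_k$ is a fixed polynomial and $\pi_k$ is a polynomial in $\zeta$. The coefficients of $\pi_k$, and $\gamma_k$, depend only on coordinates near $k$ and have bounded derivatives up to order two.

By the B-spline recursion, the pieces of a B-spline have coefficients that are rational in the nearby rescaled knots. By (A2), the denominators are bounded away from zero. Under (B), (7) gives $|b_j^0|\le Ca$, and (8) follows with $P_k=0$.

For the second choice of $b^*$, let $P_k$ be the left piece of $g_0$ on $I_k$. For $j$ near $k$, the $j$th B-spline coefficient of $g_u-P_k$ is $aw_j$ plus that of $P_{(j)}-P_k$. By (A3), the latter polynomial is $a$ times a polynomial in $\zeta$ with bounded coefficients. By Marsden's identity [4], its $j$th B-spline coefficient is $a$ times a multi-affine function of the nearby rescaled knots, with bounded coefficients. This proves (8) again.

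We have $\beta_k=a\kappa^p\gamma_k$, $|\gamma_k(0)|\asymp1$ and $a/\lambda=N^{-1/2}$. Differentiating (8) gives (a) and (b).

In the difference of the two pieces of $G_uv$ on $I_k$, the coefficient of $(\zeta-w_{q+k})^{p-1}$ is $-pN^{-1/2}\gamma_kv_{q+k}$. So (5) proves the first claim of (c) for knot coordinates. Subtracting their contribution leaves $N^{-1/2}\sum_{j\le q}v_jB_j$, and (7) proves the claim for the other coordinates. Squaring and summing gives the lower bound on $G_u^TG_u$. The upper bound follows from (a). ∎

We next control the noise. Write $\epsilon(I)=\sum_{x_i\in I}\epsilon_i$, and let $I_{k,s}$ be the interval between $t_k^0$ and $t_k^0+s/(\kappa\lambda)$. Define
$$W_k=1+\sup_{I\subset I_k}\frac{|\epsilon(I)|}{\sqrt N}+\sup_{s:\,I_{k,s}\subset I_k}\frac{|\epsilon(I_{k,s})|}{\sqrt{N/\lambda}\,(1+|s|)^{3/4}},$$
where the first supremum is over intervals. By (4), $I_{k,s}$ contains at most $C(1+|s|)N/\lambda$ points. Lévy's maximal inequality, applied on dyadic ranges of $1+|s|$, gives $P(W_k>x)\le Ce^{-cx^2}$. The $W_k$ are independent. If $f$ has at most three polynomial pieces on $I_k$, summation by parts gives
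$$|\langle\epsilon,f\rangle_k|\le C\sqrt N\,W_k\sup_{I_k}|f|.\tag{9}$$

Let $\mathcal E$ be the event on which the following hold.

* **(E1)** $n/2\le\|\epsilon\|^2\le2n$, $\ \sum_kW_k^2\le C(\kappa+\log n)$, and $\|z\|_\infty\le\eta\lambda/2$.
* **(E2)** For every interval $I$, $\|\epsilon\|_{1,I}\le C(n|I|+\log n)$, and the projection of $\epsilon$ onto the polynomials on $I$ has squared norm at most $C\log n$.
* **(E3)** On every flank, the $\ell^1$ distance from $\epsilon$ to the polynomials is at least $cN$.

Then $P(\mathcal E^c)=O(1/n)$. For (E1) and (E2), use exponential tail bounds and a union bound over coordinates and over the at most $n^2$ blocks of consecutive design points. For (E3), split the points of the flank into groups of $p+2$. Each group supports a unit vector orthogonal to the polynomials. The distance is thus at least a sum of $cN$ independent copies of $|N(0,1)|$, and $N\gg\log n$.

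### B.2. The Jacobian

Let $F(u)=\log D(G_u,y)$.

**Lemma 2.** *On $\mathcal E$, for $u,u'\in\mathcal B$, we have $D(G_u,y)\ge D(G_u)>0$ and*
$$|F(u)-F(u')|\le C\big(\|u-u'\|_1+\kappa1_{\{p=1\}}\big)/\lambda.$$

*Proof.* On a flank, $g_0$ and all columns of $G_u$ are polynomials. The first claim therefore follows from (E3) and Proposition 1(a),(b).

Suppose $u,u'$ differ only in coordinate $j$, and put $\delta=(|u_j-u_j'|+1_{\{p=1\}})/\lambda$. Let $M=(G_u,y-g_u)$ and $M'=(G_{u'},y-g_{u'})$, so that $F(u)=\log D(M)$ and $F(u')=\log D(M')$. These matrices differ in boundedly many columns, and only on cells near $j$. For $w=(v,v_0)\in\mathbb R^{d+1}$ put
$$\Theta=N^{-1/2}\max_{l\text{ near }j}|v_l|+|v_0|,$$
where the maximum includes every column of $G_u$ or $G_{u'}$ that is nonzero on those cells. Lemma 1(a),(b), together with (4), (E2) and $\lambda\le K\sqrt N$, gives
$$\sum_i(1+|\epsilon_i|)\,|((M'-M)w)_i|\le C\delta N\Theta.\tag{10}$$

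Let $\Omega$ consist of the rows in a sufficiently large, but bounded, block of cells around $j$. Then $M_\Omega$ has bounded rank. By (E3), $N|v_0|\le C\|Mw\|_{1,\Omega}$. Since $\|y-g_u\|_{1,\Omega}\le CN$, it follows that $\|G_uv\|_{1,\Omega}\le C\|Mw\|_{1,\Omega}$. Lemma 1(c) now yields
$$N\Theta\le C\|Mw\|_{1,\Omega}.\tag{11}$$
By Proposition 1(c), $D_1(M')\le e^{C\delta}D_1(M)$.

On the rows where $M$ and $M'$ differ, the entries of $Mw$ and $M'w$ are bounded by $C(1+|\epsilon_i|)\Theta$. So (10) and (11) give
$$\big|\|M'w\|^2-\|Mw\|^2\big|\le C\delta N\Theta^2\le C\delta\|Mw\|^2.$$
The difference of the two Gram matrices has bounded rank. Hence $D_2(M')\le e^{C\delta}D_2(M)$ as well. To finish, exchange $u$ and $u'$, and change one coordinate at a time. ∎

### B.3. The rest of the parameter space

For arbitrary $\theta$, call a cell *good* if it contains exactly one knot and that knot lies in its core. Call it *bad* otherwise. Put
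$$V(s)=\int_{\|g_\theta-g_0\|\le s}D(G_\theta)\,d\theta.$$
This integral does not depend on the parametrization. Let $\Lambda=N^{d/2}$ for $D=D_1$ and $\Lambda=1$ for $D=D_2$.

**Lemma 3.** *Suppose $\theta$ has $m$ bad cells, and let $s=\|g_\theta-g_0\|$.*

*(a) $m\le\bar m(s):=\min(\kappa,Cs^2/\lambda^2)$.*

*(b) If $u\notin\mathcal B$, then $s\ge c\eta\lambda$.*

*(c) On $\mathcal E$, $|\langle\epsilon,g_\theta-g_0\rangle|\le Cs\,(\sum_kW_k^2+m\log n)^{1/2}$.*

*(d) For all $s>0$, $V(s)\le\Lambda(Cs/\sqrt\kappa)^dn^{C\bar m(s)}$. For $u\in\mathcal B$, $D(G_u)\ge\Lambda c^\kappa$.*

*Proof.* (a) If the core of $I_k$ contains no knot, apply (5) to its two halves. The pieces of $g_\theta-g_0$ there differ by $\beta_k^0(x-t_k^0)^p$, so $\|g_\theta-g_0\|_k\ge c\lambda$. Every other bad cell contains at least two knots. There are no more of these than there are cells without knots. This proves (a). Note also that the bad cells contain exactly $m$ knots in total.

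Now consider a good cell, with knot $\tau$ and coefficient $\beta$. The polynomials $f_L,f_R$ that represent $g_\theta-g_0$ on its flanks satisfy
$$f_R-f_L=\beta(x-\tau)^p-\beta_k^0(x-t_k^0)^p.\tag{12}$$
Between $\tau$ and $t_k^0$, the function $g_\theta-g_0-f_L$ equals one of these two terms. Its modulus is largest at the right endpoint, where it equals $|f_R-f_L|$. By (5),
$$\sup_{I_k}|g_\theta-g_0|\le CN^{-1/2}\|g_\theta-g_0\|_k\quad\text{on good cells.}\tag{13}$$

(b) If $s<c\eta\lambda$, all cells are good. Apply (5) to the coefficients of $(x-t_k^0)^p$ and $(x-t^0_k)^{p-1}$ in (12). This gives first $|\beta_k-\beta_k^0|\le|\beta_k^0|/2$ and then $|u_{q+k}|\le Cs$.

Let $\bar u\in\mathcal B$ be $u$ with its first $q$ coordinates set to zero. By (13) and Lemma 1(a), the function $g_u-g_{\bar u}=N^{-1/2}\sum_{j\le q}u_jB_j$ is bounded by $CsN^{-1/2}$. Then (7) gives $\|u\|_\infty\le Cs$, so $u\in\mathcal B$.

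(c) On good cells use (9) and (13). On the bad cells $g_\theta-g_0$ has at most $3m$ pieces in total, and (E2) applies to each. Sum by the Cauchy–Schwarz inequality.

(d) We bound volume by counting preimages, a standard device in real algebraic geometry [13]. Use the coordinates $(\alpha,\beta,t)$ and fix a set $\mathbf i$ of $d$ rows. Divide the parameter space according to the set of bad cells and the positions of the knots among the points $x_i$, $i\in\mathbf i$. There are at most $C^\kappa$ parts.

On each part, $\theta\mapsto(g_\theta(x_i))_{i\in\mathbf i}$ is a polynomial map of degree at most $p+1$. By Bézout's theorem, each point has at most $(p+1)^d$ preimages at which the derivative is nonsingular.

The rows of $G_\theta$ in a cell with $j$ knots have rank at most $p+1+2j$. So if $\det(G_\theta)_{\mathbf i}\ne0$, then $\mathbf i$ has at most $p+3$ points in each good cell, and at most $(p+3)m$ points in bad cells. By (13), the image of such $\theta$ with $\|g_\theta-g_0\|\le s$ lies in the ellipsoid
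$$N\sum_{\text{good }i}(v_i-g_0(x_i))^2+\sum_{\text{bad }i}(v_i-g_0(x_i))^2\le Cs^2.$$
Its volume is at most $(Cs/\sqrt\kappa)^dN^{-d/2}n^{C\bar m(s)}$. Apply the area formula and sum over the $\binom nd\le(CN)^d$ sets $\mathbf i$. This proves the bound on $V$ for $D_1$.

To compare $D_1$ and $D_2$, we may assume that $G_\theta$ has full rank and orthonormalize its columns. By (6), rows in good cells then have norm at most $CN^{-1/2}$. The other rows have norm at most one. By Hadamard's inequality, every minor is at most $C^\kappa n^{Cm}N^{-d/2}$ in modulus. Since $1=D_2^2\le D_1\max_{\mathbf i}|\det(G_\theta)_{\mathbf i}|$, undoing the orthonormalization gives
$$D_2(G_\theta)\le C^\kappa n^{Cm}N^{-d/2}D_1(G_\theta).$$
This proves the bound on $V$ for $D_2$. On $\mathcal B$ we have $m=0$, and $D_2(G_u)\ge c^\kappa$ by Lemma 1(c). The last claim follows. ∎

Lemma 3 shows that (3) is almost surely proper. Almost surely $y$ lies outside the finite union of proper subspaces formed by piecewise polynomials with $\kappa+1$ pieces, so $\inf S>0$. Also
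$$S^{-n/2}D(G_\theta,y)\le\sqrt n\,S^{-(n-1)/2}D(G_\theta),\tag{14}$$
while $V(s)=O(s^d)$ as $s\to\infty$ and $d<n-1$. The integral is almost surely positive because $G_u$ has full rank on $\mathcal B$. Write $R$ for the fiducial distribution of $u$.

**Lemma 4.** *If $\rho\to0$, then on $\mathcal E$ we have $R(\mathcal B^c)\le1/n$, and $S(u)>S(0)$ for all $u\notin\mathcal B$.*

*Proof.* Here $\kappa+\log n=o(\lambda^2)$. By Lemma 3(a)–(c), outside $\mathcal B$ we have $S\ge\|\epsilon\|^2+s^2/2$. This proves the second claim.

Let $s_l=2^lc\eta\lambda$. By (14), the unnormalized mass of $\mathcal B^c$ is at most
$$\sqrt n\,\|\epsilon\|^{1-n}\sum_{l\ge0}V(2s_l)\Big(1+\frac{s_l^2}{4n}\Big)^{-(n-1)/2}.$$
Uniformly in $s\ge s_0$, Lemma 3(d) gives
$$\log(V(2s)/\Lambda)\le o(1)\,n\log(1+s^2/(4n)).$$
For $s^2\le n$ this uses $\kappa=o(s^2)$ and $\bar m(2s)\log n=o(s^2)$. For $s^2>n$ it uses $\kappa\log n=o(n)$. The mass is therefore at most $Cn\Lambda\|\epsilon\|^{-n}e^{-c\eta^2\lambda^2}$.

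The ball $\|u\|\le\sqrt\kappa$ lies in $\mathcal B$ and has volume at least $c^\kappa$. On it, $S\le\|\epsilon\|^2+C(\kappa+\log n)$, and $D(G_u,y)\ge\Lambda c^\kappa$ by Lemmas 2 and 3. Its mass is at least $\Lambda\|\epsilon\|^{-n}e^{-C(\kappa+\log n)}$. The ratio of the two masses is eventually below $1/n$. ∎

### B.4. Upper bounds in Theorems 1 and 2

Total variation is bounded, so by passing to subsequences it suffices to treat $\rho\to0$. Work on $\mathcal E$ and put
$$\chi=\frac{(\|\epsilon\|^2-n)^2}n,\qquad A=d+\chi^2+\sum_kW_k^4+\sum_jz_j^4.$$
Then $EA\le C\kappa$. For $u\in\mathcal B$ we have $\|g_u-g_0\|^2\le C\|u\|^2\le C\eta^2n$. With Lemma 3(c), this gives
$$S(u)\asymp n,\qquad\big|S(u)-\|\epsilon\|^2\big|\le C\Big(\sum_kW_k^2+\|u\|^2\Big).\tag{15}$$

*The likelihood.* Let
$$e(u)=g_u-g_0-Gu=\int_0^1(G_{su}-G)u\,ds,\qquad f_0(u)=\tfrac12\big(\|\epsilon-Gu\|^2-S(u)\big).$$
Almost everywhere on $\mathcal B$,
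$$\nabla f_0=(G_u-G)^T\epsilon-(G_u-G)^T(g_u-g_0)-G^Te(u).$$
Abbreviate $m_k=m_k(u)$. By Lemma 1(b), (9) and the definition of $W_k$, the $j$th entry of the first term has modulus at most
$$C\sum_{k\text{ near }j}W_k\Big(\frac{m_k}\lambda+1_{\{p=1\}}\frac{(1+m_k)^{3/4}}{\sqrt\lambda}\Big).$$
Lemma 1(b) and (4) also give
$$\|\partial_jg_u-\partial_jg_0\|_{1,k}\le\frac{C\sqrt N(1+m_k)}\lambda,\qquad\|\partial_jg_u-\partial_jg_0\|_k^2\le\frac{C(1+m_k)^2}{\lambda^\nu}.\tag{16}$$
So the $j$th entries of the other two terms have modulus at most $C\sum_{k\text{ near }j}m_k(1+m_k)/\lambda$. Square and sum, using $2xy\le x^2+y^2$ and $m_k\le\lambda$. The result is
$$\|\nabla f_0\|^2\le C\lambda^{-\nu}\Big(A+\sum_j|u_j|^{2+\nu}\Big)\le C\lambda^{-\nu}\Big(A+\sum_j|u_j-z_j|^{2+\nu}\Big).\tag{17}$$

Now put $f=\frac12\|\epsilon-Gu\|^2-\frac n2\log S$, so that $dR\propto e^{f+F}d\Phi$ on $\mathcal B$. We have
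$$\nabla f=(n/S)\nabla f_0+(1-n/S)G^TG(u-z).$$
By (15), $(1-n/S)^2\le C(\chi+\sum_kW_k^2+\|u\|^2)/n$. The squared norm of the last term of $\nabla f$ is therefore at most
$$\frac Cn\Big(\chi+\sum_kW_k^2+\|z\|^2+\|u\|^2\Big)^2\le\frac CN\Big(A+\sum_ju_j^4\Big).$$
Since $N\ge c\lambda^2$ and $|u_j|\le\lambda$, the function $f$ also satisfies (17).

*The distribution of $u$.* On $\mathcal B$ define
$$\bar F(u)=\inf_{u'\in\mathcal B}\big\{F(u')+C\sqrt d\,\|u-u'\|/\lambda\big\}.$$
This function is $C\sqrt d/\lambda$-Lipschitz, and Lemma 2 gives $0\le F-\bar F\le C\rho^2$. Proposition 2 applies to $f+\bar F$, and $\Phi(\mathcal B^c)\le1/n$ by (E1).

Let $H$ denote Hellinger distance, so that $H^2\le\mathrm{KL}$. Replacing $\bar F$ by $F$ costs $O(\rho^2)$ in $H$. By Lemma 4, removing the restriction to $\mathcal B$ costs $O(n^{-1/2})$. Taking expectations, and including the exceptional events, we obtain
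$$EH^2(R,\Phi)=O(\rho^2).\tag{18}$$
Hence $E\|R-\Phi\|_{TV}=O(\rho)$.

*The variance.* By Stirling's formula, the law of $n/\chi_n^2$ is within $Cn^{-1/2}$ of $N(1,2/n)$ in total variation. For $u\in\mathcal B$, the law of $S(u)/\chi^2_n$ is thus within
$$C\Big(\frac1{\sqrt n}+\Big|\frac Sn-1\Big|+\frac{|S-\|\epsilon\|^2|}{\sqrt n}\Big)\le\frac{C(A+\|u\|^2)}{\sqrt n}$$
of $N(\|\epsilon\|^2/n,2/n)$. Integrating against $\Phi$ and taking expectations gives $O(\kappa/\sqrt n)=O(\rho)$. This proves the score-centered upper bounds.

*The maximum likelihood center.* By Lemma 4, $S$ attains its minimum, and every minimizer $\hat u$ lies in $\mathcal B$. The inequality $S(\hat u)\le S(z)$ reads
$$\|G(\hat u-z)\|^2\le2\big(f_0(\hat u)-f_0(z)\big).$$
The right side of (17) is continuous, so it bounds the squared local Lipschitz constant of $f_0$ everywhere on the segment from $z$ to $\hat u$. Hence
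$$\|\hat u-z\|^2\le C\lambda^{-\nu}A+C\eta^\nu\|\hat u-z\|^2.$$
For small $\eta$ this gives $\|\hat u-z\|^2\le C\lambda^{-\nu}A$. By (15), $\hat\sigma^2=S(\hat u)/n$ then satisfies $\sqrt n\,|\hat\sigma^2-\|\epsilon\|^2/n|\le CA/\sqrt n$. Changing the center therefore costs $O(\rho)$ in expected total variation. ∎

### B.5. Lower bounds in Theorems 1 and 2

We construct two data sets with the same distribution and the same normal approximation, and show that their fiducial distributions differ. We assume $\rho\to0$ only in the proof of Theorem 2(b).

Let $T=\operatorname{span}G$. It is spanned by the polynomials and the functions $(x-t_k^0)_+^p$ and $(x-t_k^0)_+^{p-1}$. Put
$$\mu=g_0+Gz\in T,\qquad\epsilon'=\epsilon-Gz,\qquad y^\pm=\mu\pm\epsilon'.$$
The vector $\epsilon'$ is standard normal on $T^\perp$ and independent of $z$. So $y^+=y$ and $y^-$ have the same distribution and give the same $\Phi$. Superscripts $\pm$ refer to these two data sets.

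Let $U$ be $z$ plus an independent $N(0,(G^TG)^{-1})$ vector, and let $t$ be its knots. Then $U$ is independent of $\epsilon'$, its coordinates have bounded moments, and $\|U\|_\infty=O_P(\sqrt{\log n})=o_P(\lambda)$. In particular $P(U\in\mathcal B)\to1$. Define
$$h_t(x)=\sum_k\beta_k^0(x-t_k)_+^p.$$

**Lemma 5.** *There is a number $C_n$, depending only on the data, such that*
$$\log\frac{r^+(U)}{r^-(U)}=C_n+2\langle\epsilon',h_t\rangle+o_P(\rho).$$

*Proof.* Take $C_n$ to be the log ratio of the normalizing constants. We treat the two factors of (3) in turn.

*The likelihood factor.* With $s=t_k-t_k^0$,
$$(x-t_k)_+^p=\sum_{j=0}^p\binom pj(-s)^j(x-t_k^0)_+^{p-j}+e_k(x),$$
where $|e_k|\le|s|^p$ and $e_k$ vanishes outside the interval between the two knots. The terms with $j=0,1$ belong to $T$.

For $j\ge2$, expand $(x-t_k^0)^{p-j}$ in the true B-splines and retain those supported to the right of $t_k^0$. By (7), this element of $T$ differs from $(x-t_k^0)_+^{p-j}$ by at most $C\kappa^{j-p}$, and only on cells near $k$. Using (4), we obtain for all numbers $v_k$ and $U\in\mathcal B$
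$$\operatorname{dist}^2\Big(\sum_kv_k\beta_k^0(x-t_k)_+^p,\,T\Big)\le C\|v\|_\infty^2\lambda^{-\nu}\sum_k(1+|U_{q+k}|)^4.$$

Take first $v_k=1$, and then $v_k=\beta_k/\beta_k^0-1$, for which $\|v\|_\infty=o_P(1)$ by Lemma 1(a). Independence of $\epsilon'$ and $U$ gives
$$\langle\epsilon',h_t\rangle=O_P(\rho),\qquad\langle\epsilon',g_U-h_t\rangle=o_P(\rho).$$
Now $S^+(U)-S^-(U)=-4\langle\epsilon',g_U\rangle$. Also $S^\pm(U)/n\to1$ in probability, because $\|\mu-g_U\|=O_P(\sqrt\kappa)$ and $\kappa=o(n)$. Hence
$$-\frac n2\log\frac{S^+(U)}{S^-(U)}=2\langle\epsilon',h_t\rangle+o_P(\rho).$$

*The Jacobian factor.* The map $\Gamma(v)=D(G_U,v)/D(G_U)$ is a seminorm, so
$$|\Gamma(y^+)-\Gamma(y^-)|\le2\Gamma(\mu).$$
The vector $g_U+G_U(z-U)$ lies in $\operatorname{span}G_U$. The second bound in (16) therefore gives
$$\operatorname{dist}(\mu,\operatorname{span}G_U)\le\|(G-G_U)(z-U)\|+\|e(U)\|=O_P(\rho).\tag{19}$$

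For $D_2$, this says that $\Gamma(\mu)=O_P(\rho)$. Also $\Gamma(y^\pm)/\sqrt n\to1$ in probability, since the projection of $\epsilon'$ onto $\operatorname{span}G_U$ and the vector $\mu-g_U$ both have norm $O_P(\sqrt\kappa)$.

For $D_1$, (19) gives $\Gamma(\mu)=O_P(\sqrt n\rho)$. To bound $\Gamma(y^\pm)$ below, condition on $z$ and $U\in\mathcal B$. Write $D_1(G_U,v)=\sum_{\mathbf i}|\phi_{\mathbf i}^Tv|$, where $\phi_{\mathbf i}$ is the vector of cofactors, supported on the $d+1$ rows $\mathbf i$.

A nonzero $\phi_{\mathbf i}$ has at most $p+4$ nonzero entries in each cell, by the rank bound in the proof of Lemma 3(d). By (6), its projection onto $T$ has norm at most $CN^{-1/2}\|\phi_{\mathbf i}\|$. Hence $\operatorname{Var}(\phi_{\mathbf i}^T\epsilon')\ge\|\phi_{\mathbf i}\|^2/2$, and
$$E|\phi_{\mathbf i}^Ty^\pm|\ge c\|\phi_{\mathbf i}\|\ge c\|\phi_{\mathbf i}\|_1/\sqrt{d+1}.$$
Since $\sum_{\mathbf i}\|\phi_{\mathbf i}\|_1=(n-d)D_1(G_U)$, we get $E\Gamma(y^\pm)\ge cn/\sqrt\kappa$. The map $\Gamma$ is $\sqrt n$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Gamma(y^\pm)\le n$. As $n/\kappa\to\infty$, it follows that $\Gamma(y^\pm)\ge cn/\sqrt\kappa$ with probability tending to one.

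For either choice of $D$, then, $F^+(U)-F^-(U)=O_P(\rho/\sqrt N)=o_P(\rho)$. ∎

We next show that $\langle\epsilon',h_t\rangle$ is not close to a polynomial in $t$ of low degree. Let $\ell=3$ if $p=1$, and $\ell=2$ otherwise. Take independent vectors $Z_i^0,Z_i^1\sim N(0,(G^TG)^{-1}/\ell)$, $i\le\ell$, independent of the errors. For $\omega\in\{0,1\}^\ell$ put
$$U^\omega=z+\sum_{i=1}^\ell Z_i^{\omega_i},\qquad\Delta\varphi=\sum_\omega(-1)^{\omega_1+\dots+\omega_\ell}\varphi(U^\omega).$$
Given the data, each $U^\omega$ has law $\Phi$. The operator $\Delta$ annihilates polynomials in $u$ of degree less than $\ell$.

**Lemma 6.** *For large $n$, $P\big(|\langle\epsilon',\Delta h\rangle|\ge c\rho\big)\ge c$.*

*Proof.* Call $k$ *active* if $(Z_i^1-Z_i^0)_{q+k}\in[1,2]$ for every $i$. By Lemma 1(c), each $k$ is active with probability at least $c$. The number of active indices is at most $\kappa$. So, with probability bounded below, at least $c\kappa$ indices are active and all $U^\omega$ lie in $\mathcal B$. We show that then, for active $k$,
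$$\inf_{f\in T}\|\Delta h-f\|_k^2\ge c\lambda^{-\nu}.\tag{20}$$

Suppose $p\ge2$. Take the difference of the polynomials representing $\Delta h-f$ on the two flanks of $I_k$. Its coefficient of $(x-t_k^0)^{p-2}$ receives no contribution from $f$, and equals $\binom p2\beta_k^0\,\Delta(t_k-t_k^0)^2$. Its modulus is at least $ca\kappa^{p-2}/\lambda^2$. By (5), $\|\Delta h-f\|_k\ge ca\sqrt N/\lambda^2=c/\lambda$.

Suppose $p=1$. On $I_k$ we have $\Delta h=\beta_k^0\Delta(x-t_k)_+$. This vanishes outside the interval spanned by the eight values of $t_k$, which has length at most $6/(\kappa\lambda)$. On the first $1/(\kappa\lambda)$ of that interval, it starts from zero and has slope $\beta_k^0$. By (4),
$$\|\Delta h\|_k^2\ge c(a/\lambda)^2N/\lambda=c/\lambda.$$
Its support in $I_k$ contains at most $CN/\lambda$ design points. So (6) gives $|\langle\Delta h,f\rangle_k|\le C\lambda^{-1/2}\|\Delta h\|_k\|f\|_k$ for $f\in T$, and (20) follows.

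Summing (20) gives $\operatorname{dist}(\Delta h,T)\ge c\rho$ with probability bounded below. Given the $U^\omega$, the variable $\langle\epsilon',\Delta h\rangle$ is centered normal with standard deviation $\operatorname{dist}(\Delta h,T)$. ∎

We use the following consequence of Markov's inequality. If two random probability densities are at $L^1$ distance $o_P(\delta)$, where $\delta\le1$, then their log ratio at a draw from either of them is $o_P(\delta)$. The analogous statement with $O_P$ holds when $\delta\to0$.

*Proof of the lower bound in Theorem 1.* Suppose that $E\|R_n-\Phi_n\|_{TV}=o(\min(1,\rho))$ along a subsequence. Then both $R^+$ and $R^-$ are within $o_P(\min(1,\rho))$ of $\Phi$. Hence $\Delta\log(r^+/r^-)=o_P(\rho)$. Lemma 5 gives $\langle\epsilon',\Delta h\rangle=o_P(\rho)$, which contradicts Lemma 6. ∎

*Proof of Theorem 2(b).* We first transfer Lemma 5 to the marginal densities $r_t^\pm$ of the knot coordinates. Put $L(t)=C_n+2\langle\epsilon',h_t\rangle$. By (18), $\log(r^+/r^-)(U)=O_P(\rho)$. So Lemma 5 gives
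$$L(t)=O_P(\rho),\qquad r^+(U)/r^-(U)=1+L(t)+o_P(\rho).$$
Choose $\delta_n\to0$ so slowly that
$$\mathcal A=\{u\in\mathcal B:|r^+-(1+L)r^-|\le\delta_n\rho\,r^-\}$$
satisfies $\Phi(\mathcal A^c)=o_P(1)$. Then $R^\pm(\mathcal A^c)=o_P(1)$. By (18) and the Cauchy–Schwarz inequality,
$$\int_{\mathcal A^c}|r^+-r^-|\le CH(R^+,R^-)\big(R^+(\mathcal A^c)+R^-(\mathcal A^c)\big)^{1/2}=o_P(\rho).$$
Integrating out the first $q$ coordinates gives
$$\Big|\frac{r_t^+}{r_t^-}-1-L(t)R^-(\mathcal A\mid t)\Big|\le\delta_n\rho+\frac1{r_t^-}\int1_{\mathcal A^c}|r^+-r^-|\,du_1\cdots du_q.$$
For a draw from $R^-$, Markov's inequality shows that the right side is $o_P(\rho)$ and that $R^-(\mathcal A\mid t)\to1$ in probability. Thus
$$\log(r_t^+/r_t^-)=L(t)+o_P(\rho).\tag{21}$$
Since $\|R^--\Phi\|_{TV}=o_P(1)$, (21) also holds for a draw from $\Phi$.

If (b) were false, then $\|R_n^t-Q_n\|_{TV}=o_P(\rho)$ along a subsequence. The same would hold for $y^-$. The normal laws $Q_n^\pm$ would then have densities $q^\pm$ with probability tending to one, and at each $U^\omega$
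$$\log(r_t^+/r_t^-)=\log(q^+/q^-)+o_P(\rho).$$
The function $\log(q^+/q^-)$ is a polynomial in $t$ of degree at most two. For $p\ge2$ it has degree at most one, because the two covariances agree. In both cases $\Delta$ annihilates it. Then (21) gives $\langle\epsilon',\Delta h\rangle=o_P(\rho)$, which contradicts Lemma 6. ∎

### B.6. Proof of Corollary 3

For a fixed spline, (A2)–(A4) and (B) hold with $a=1$ and $K$ large, and $\rho\asymp n^{-\nu/4}$. By Theorem 1, $R_n$ is within $O_P(\rho)$ of $N(\hat\xi,\mathcal I_n^{-1})$ in B-spline coordinates.

The map to $(\alpha,\beta,t,\sigma^2)$ is a smooth diffeomorphism near $\xi_0$. Compare the image of this normal law with its image under the linearization of the map at $\hat\xi$. At a standardized point $s$ with $\|s\|\le\log n$, Taylor's theorem bounds their log density ratio by a constant times $(1+\|s\|^3)/\sqrt n$. Both laws give mass $o_P(n^{-1/2})$ to the remaining region. So they differ by $O_P(n^{-1/2})$ in total variation.

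Section B.4 shows that $\hat\xi-\xi_0=O_P(n^{-1/2})$. In either system of coordinates, $\mathcal I_n/n=I(\xi_0)+O_P(n^{-1/2})$, and $I(\xi_0)$ is nonsingular by Lemma 1(c). Replacing the covariance by $(nI(\xi_0))^{-1}$ therefore costs a further $O_P(n^{-1/2})$. This proves the upper bounds.

Total variation does not increase on passing to a marginal. The lower bounds follow from Theorem 2(b), applied to the knot marginal of $N(\hat\xi,(nI(\xi_0))^{-1})$. ∎
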